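# Faster Exact Routing of Truck Platoon Pairs with Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two trucks that drive in close formation use less fuel, but they must choose where to meet and where to split without missing their deadlines. We study the platoon pair routing problem with time windows (PPRP-TW). Here platoons have two trucks, each truck joins at most one platoon, and travel times and costs are proportional to distance. For $k$ trucks on a directed network with $n$ nodes and $m$ arcs, we solve the problem exactly in $O(n\mu+k^2n\sqrt{\mu}+k^3)$ time, where $\mu=m+n\log n$. On sparse networks, this lowers the work per truck pair from quadratic in $n$ to $O(n^{3/2}\sqrt{\log n})$. On undirected planar networks, $O(n\log^3 n)$ per pair suffices after $O(n^2\log n)$ preprocessing. For integer data and a fixed rational fuel factor, another algorithm takes $k^{3/2}n^3$ time up to logarithmic factors. Finally, we show that computing all pair costs with a lower exponent of $m$ would give a correspondingly faster algorithm for minimum-weight 5-clique.

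## 1 Introduction

Trucks in a platoon save fuel because they face less air resistance. The savings are modest, so a short detour can cancel them and a missed deadline can rule a platoon out. Planners must therefore choose partners, routes and schedules together. The general problem is NP-hard, even without deadlines (Larsson et al. 2015).

Bhoopalam et al. (2020) identify a tractable case, the PPRP-TW, in which a platoon has two trucks and a truck joins at most one platoon. For $k$ trucks, $n$ nodes and $m$ arcs, their Theorem 1 gives the running time
$$O\big(k^2n^2(n+m\log n)+k^3\big).$$
Their method tries all $n^2$ combinations of a meeting point and a split point for every truck pair, and then solves a matching problem. Storing all distances in advance immediately lowers the bound to
$$O(n\mu+k^2n^2+k^3),\qquad \mu=m+n\log n.$$
We know of no better bound and use this one as the benchmark. Without time windows, their graph transformation handles a pair with one shortest path computation once distances are stored. This raises the question of whether time windows make the enumeration necessary.

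We show that they do not. Throughout, travel times and costs are proportional to distance, as in the original model. We make four contributions.

First, we solve the PPRP-TW on any directed network in $O(n\mu+k^2n\sqrt\mu+k^3)$ time (Theorem 1). The key observation is that, for a given split point, the deadlines only exclude an initial part of one fixed ordering of the meeting points. With polynomially bounded integer data, the work per pair also becomes subquadratic on dense networks (Corollary 1).

Second, we obtain $O(n^2\log n+k^2n\log^3n+k^3)$ time on undirected planar networks (Theorem 2). After preprocessing, a pair with time windows then takes only a factor $\log^2 n$ more than one run of Dijkstra's algorithm.

Third, for integer data, we avoid listing the truck pairs and reduce the dependence on the fleet size to $k^{3/2}$, up to logarithmic factors (Theorem 3). This improves on the benchmark when $k$ is well above $n^2$. Both results for integer data assume a fixed rational fuel factor.

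Fourth, we give reductions that account for the first two terms of Theorem 1 (Theorem 4). The problem with two trucks already contains the shortest directed cycle problem, and computing all pair costs contains minimum-weight 5-clique.

Section 2 discusses earlier work, and Section 3 states the problem and its key properties. Section 4 treats general networks. Section 5 covers planar networks and large fleets. Section 6 contains the reductions, and Section 7 concludes.

## 2 Related literature

The closest work is that of Bhoopalam et al. (2020), whose journal version is Bhoopalam et al. (2023). The model and the reduction to matching on truck pairs are theirs. Xu et al. (2022) consider two trucks with deadlines that also choose their speeds. That problem is NP-hard, and they give an approximation scheme. Bit-Monnot et al. (2013) optimize two synchronization points in carpooling. Chen and Hall (2026) classify the complexity of ordering the vehicles within a given platoon.

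Our algorithms use several established techniques. Cutting a sorted list into blocks and scanning only the block that contains a threshold goes back at least to Matoušek (1991). Corollary 1 uses the subcubic min-plus product of Alman and Vassilevska Williams (2026). Speeding up matching through complete bipartite subgraphs is an idea of Feder and Motwani (1995).

For planar networks, we use the shortest path separators of Thorup (2004). The non-crossing argument in Appendix A is the one behind Monge matrices (Fakcharoenphol and Rao 2006) and Voronoi diagrams (Cabello 2019) in planar graphs. Kaplan et al. (2012) store envelopes over a hierarchy of blocks in a similar way. Mozes and Prigan (2026) develop much stronger planar distance structures, which we do not need here.

## 3 Problem definition and properties

We first define the PPRP-TW and then show how its time constraint can be replaced by a threshold.

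### 3.1 Problem definition

The network is a directed graph $G=(V,A)$ with $n\ge2$ nodes, $m$ arcs and non-negative arc lengths. It has no loops or parallel arcs. Let $D(u,v)$ be the distance from $u$ to $v$, which is $\infty$ if there is no path. Dijkstra's algorithm takes $O(\mu)$ time (Fredman and Tarjan 1987), so the table $D$ takes $O(n\mu)$.

There are $k\ge 2$ trucks. Truck $i$ has origin $o_i$, destination $d_i$, earliest departure time $a_i$ and latest arrival time $l_i$, with $a_i+D(o_i,d_i)\le l_i$. Travel time equals length, and waiting at nodes is free. A truck pays $1$ per unit length when alone and $\rho\in(1/2,1)$ when in a platoon. A platoon consists of two trucks that drive together from a meeting point to a split point. Each truck joins at most one platoon, and the objective is to minimize total cost.

Fix trucks $i$ and $j$. Replacing any leg of their routes by a shortest path increases neither cost nor time. Define
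$$P(u)=D(o_i,u)+D(o_j,u),\qquad E(u)=\max\{a_i+D(o_i,u),\ a_j+D(o_j,u)\},$$
$$Q(v)=D(v,d_i)+D(v,d_j),\qquad F(v)=\max\{D(v,d_i)-l_i,\ D(v,d_j)-l_j\}.$$
The possible meeting points are $X=\{u:P(u)<\infty\}$, and the possible split points are $Y=\{v:Q(v)<\infty\}$. A *combination* $(u,v)\in X\times Y$ has cost and lateness
$$C(u,v)=P(u)+2\rho D(u,v)+Q(v),\qquad T(u,v)=E(u)+D(u,v)+F(v).\tag{1}$$
It is *feasible* if $T(u,v)\le0$. The *pair cost* $L_{ij}$ is the least cost of a feasible combination, or $\infty$ if there is none.

Given all pair costs, we join $i$ and $j$ by an edge of weight $D(o_i,d_i)+D(o_j,d_j)-L_{ij}$ whenever this saving is positive. A maximum-weight matching gives an optimal plan and takes $O(k^3)$ time (Gabow 1990). Recovering the routes takes $O(k\mu)$, which is dominated in all bounds below. Our algorithms are deterministic, and arithmetic operations and comparisons count as unit steps.

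### 3.2 Basic properties

Let $R(u)=P(u)-2\rho E(u)$ and $S(v)=Q(v)-2\rho F(v)$. By (1),
$$C(u,v)=R(u)+S(v)+2\rho\,T(u,v).\tag{2}$$

**Property 1** *Let $\Pi\subseteq X\times Y$. If a feasible combination minimizes $R(u)+S(v)$ over $\Pi$, then every combination that minimizes $C$ over $\Pi$ is feasible.*

*Proof.* Let $\gamma$ be the minimum of $R+S$ over $\Pi$. By (2), a feasible combination attaining $\gamma$ costs at most $\gamma$. Every infeasible combination in $\Pi$ costs more than $\gamma$. □

Number the meeting points $u_1,u_2,\dots$ in non-decreasing order of $R$.

**Property 2**

*(a) Fix $v\in Y$, and suppose that $f$ is the smallest index for which $(u_f,v)$ is feasible. Then the cheapest feasible combination with split point $v$ costs $\min_{q\ge f}C(u_q,v)$.*

*(b) Suppose that $\gamma$ is the least value of $R+S$ among feasible combinations. Then $L_{ij}=\min\{C(u,v):R(u)+S(v)\ge\gamma\}$, and every minimizer is feasible.*

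*Proof.* In both parts, the set over which we minimize contains all the feasible combinations under consideration. One of them minimizes $R+S$ over that set, so Property 1 applies. □

The final minimizations in Property 2 have no time constraint. They can therefore be carried out by shortest path methods.

## 4 General networks

**Theorem 1** *On any directed network, the PPRP-TW can be solved exactly in $O(n\mu+k^2n\sqrt\mu+k^3)$ time.*

*Proof.* Compute the table $D$. It suffices to handle one truck pair in $O(n\sqrt\mu)$ time.

Compute $P,Q,E,F,R$ and sort $X$ by $R$. Cut the sorted list into consecutive blocks $B_1,\dots,B_g$ of at most $b$ nodes, with $g\le\lceil n/b\rceil$. For every block $B_s$ and every $v\in Y$, compute
$$T_s(v)=\min_{u\in B_s}T(u,v),\qquad C_s(v)=\min_{u\in B_s}C(u,v).\tag{3}$$
One run of Dijkstra's algorithm gives $T_s(v)$ for all $v$. It starts from the nodes $u\in B_s$ with initial labels $E(u)$, and we add $F(v)$ at the end. A second run, with initial labels $P(u)$, lengths multiplied by $2\rho$ and $Q(v)$ added at the end, gives $C_s$. All blocks together take $O(g\mu)$ time.

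Now consider each $v\in Y$. Find the first block $B_s$ with $T_s(v)\le0$. If there is none, no feasible combination uses $v$. Otherwise, the index $f$ of Property 2(a) lies in $B_s$, and we find it by scanning this block with the table $D$. The cheapest feasible combination with split point $v$ costs
$$\min\Big\{\min_{q\ge f,\ u_q\in B_s}C(u_q,v),\ \min_{s'>s}C_{s'}(v)\Big\}.$$
This takes $O(g+b)$ time per split point. The least of these values is $L_{ij}$. For the best $v$, one scan of $X$ recovers the meeting point.

The pair thus takes $O(n\log n+g\mu+n(g+b))$ time. Take $b=\lceil\sqrt\mu\rceil$. Since $n\le\mu=O(n^2)$, we have $g=O(n/\sqrt\mu)$, and the time is $O(n\sqrt\mu)$. □

When $m$ is of order $n^2$, Theorem 1 only matches the benchmark. We can then gain by evaluating (3) for many pairs at once. Alman and Vassilevska Williams (2026, Theorem 2) show that all-pairs distances and $n\times n$ min-plus products can be computed deterministically in $O(n^{2.9995})$ time, for integers of absolute value $n^{O(1)}$.

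**Corollary 1** *Let $\rho$ be a fixed rational number, and let all lengths and time bounds be integers of absolute value $n^{O(1)}$. Then the PPRP-TW can be solved exactly in $O(n^{2.9995}+k^2n^{1.99975}+k^3)$ time.*

*Proof.* Use the cited algorithm for $D$, and take $g=O(n^{0.00025})$ blocks of size $b=\lceil n^{0.99975}\rceil$. Apart from the term $F(v)$, the vector $T_s$ is the min-plus product of a row vector with $D$. This row vector equals $E$ on $B_s$ and $\infty$ elsewhere. Likewise, $C_s$ comes from a product with $2\rho D$.

Clear the denominator of $\rho$ and represent $\infty$ by a sufficiently large polynomially bounded integer. The $O(gk^2)$ row vectors of all pairs fit into $O(1+gk^2/n)$ square products. These take $O(n^{2.9995}+k^2n^{1.99975})$ time. The remaining work is $O(n(g+b))=O(n^{1.99975})$ per pair. □

## 5 Special cases: planar networks and large fleets

We now give faster algorithms for two settings. The first uses the geometry of the network. The second applies when there are many more trucks than nodes.

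### 5.1 PPRP-TW on planar networks

Call a network *undirected* if every arc has a reverse arc of equal length. To allow for some overpasses and one-way roads, we assume that a set $Z$ of $h\ge0$ nodes is given such that $G-Z$ is undirected and planar.

Given a list of nodes, pad it with dummy entries so that its length is a power of two. Its *dyadic blocks* are the whole list, its two halves, their halves, and so on. Dummy entries are ignored in all minimizations. The next proposition is proved in Appendix A.

**Proposition 1** *After $O(n^2(h+\log n))$ preprocessing of such a network, the following operations are available.*

*(a) Given a list of distinct nodes with real weights, padded to length less than $2n$, compute a summary of each of its dyadic blocks, in $O(n\log^3n+hn)$ time in total.*

*(b) Given the summaries of blocks $B$ and $B'$ with weights $\alpha$ and $\beta$, minimize $\alpha(u)+D(u,v)+\beta(v)$ over $B\times B'$ in $O((|B|+|B'|)\log n+h)$ time.*

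**Theorem 2** *Given a set $Z$ of $h$ nodes such that $G-Z$ is undirected and planar, the PPRP-TW can be solved exactly in*
$$O\big(n^2(h+\log n)+k^2n(\log^3n+h\log n)+k^3\big)$$
*time. For undirected planar networks, this is $O(n^2\log n+k^2n\log^3n+k^3)$.*

*Proof.* Consider one truck pair. Sort $X$ by $R$ and $Y$ by $S$. Pad both lists to the same power of two $n'<2n$, giving the dummies the sort key $+\infty$. Summarize $X$ for the weights $E$ and $P/(2\rho)$, and summarize $Y$ for the weights $F$ and $Q/(2\rho)$. Proposition 1(b) now minimizes $T$ or $C$ over any product of two dyadic blocks.

We first show that, for any real $\theta$, we can minimize $T$ or $C$ over either region
$$\{(u,v):R(u)+S(v)\le\theta\}\quad\text{or}\quad\{(u,v):R(u)+S(v)\ge\theta\}$$
in $O(n\log^2n+hn)$ time. View $X\times Y$ as a square matrix of the sums $R+S$, whose rows and columns are sorted. Starting from the whole matrix, evaluate a square by Proposition 1(b) if it lies inside the region, and discard it if it lies outside. Otherwise, split it into four squares. The smallest and largest corner determine which case applies.

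Two split squares of the same size cannot lie on the same diagonal. Indeed, the largest entry of the earlier square is at most the smallest entry of the later one, so they cannot both straddle the threshold. Hence we visit $O(n/b)$ squares of side $b$. Summing $O((n/b)(b\log n+h))$ over all powers of two $b$ proves the claim.

A feasible combination with $R+S\le\theta$ exists exactly when the minimum of $T$ over the first region is at most zero. This condition is monotone in $\theta$. We can therefore find the value $\gamma$ of Property 2(b), or establish that $L_{ij}=\infty$, by binary search over the ranks of the at most $n^2$ sums. The sum of a given rank can be selected in $O(n\log n)$ time (Johnson and Mizoguchi 1978). Finally, minimizing $C$ over the second region with $\theta=\gamma$ gives $L_{ij}$ and an optimal combination.

There are $O(\log n)$ region computations, so the pair takes $O(n\log^3n+hn\log n)$ time. □

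### 5.2 PPRP-TW with large fleets

Any method that lists all pair costs needs time quadratic in $k$. We avoid this by using the fact that, once the meeting and split points are fixed, compatibility depends only on whether two intervals overlap.

We use two known results. For a power of two $r\ge2$, the Beneš network is a layered directed graph with $r$ inputs, $r$ outputs and size $O(r\log r)$. It can be built in that time, and any equally large sets of inputs and outputs are joined by node-disjoint paths (Beneš 1964). Also, a minimum-cost perfect matching in a graph with at most $N$ nodes and edges and integer costs bounded by $W'$ can be found in $O(N^{3/2}\log(NW'))$ time (Duan et al. 2018).

**Theorem 3** *Let $\rho$ be a fixed rational number, and let all lengths and time bounds be integers of absolute value at most $W\ge1$. On any directed network, the PPRP-TW can be solved exactly in $O(k^{3/2}n^3\log^3k\,\log(knW))$ time.*

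*Proof.* Compute $D$ and fix $u,v$ with $D(u,v)<\infty$. Truck $i$ can take part in a platoon from $u$ to $v$ exactly when that platoon leaves $u$ during
$$I_i=[\,a_i+D(o_i,u),\ \ l_i-D(v,d_i)-D(u,v)\,].$$
It then pays $c_i=D(o_i,u)+\rho D(u,v)+D(v,d_i)$. Two trucks are compatible for $(u,v)$ exactly when their intervals intersect.

Discard trucks with an empty interval, and sort the others by left endpoint. The trucks after $i$ that are compatible with $i$ occupy consecutive positions. Partition these positions into $O(\log k)$ dyadic blocks. For each dyadic block $J$, let $J^*$ be the set of trucks whose partition uses $J$. Then $J^*\cap J=\emptyset$, and all pairs in $J^*\times J$ are compatible. Every compatible pair occurs in one such product, and $\sum_J(|J^*|+|J|)=O(k\log k)$.

We build a graph with one node per truck and one gadget for each $(u,v,J)$ with $J^*\neq\emptyset$. For the gadget, take the smallest Beneš network with at least $\max\{|J^*|,|J|\}$ inputs. Replace each node $w$ by two nodes $w^-,w^+$ joined by an edge, and each arc $(w,w')$ by the edge $w^+w'^-$. These edges cost zero. Join each $i\in J^*$ to the minus node of its own input at cost $c_i$. Join each $j\in J$ to the plus node of its own output at cost $c_j$.

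Every internal edge of a gadget joins a plus node to a minus node, and the two kinds are equally numerous. A matching that covers the gadget therefore attaches equally many trucks from $J^*$ and from $J$. These trucks can be paired arbitrarily into feasible platoons at the same cost. Conversely, any equally large subsets of $J^*$ and $J$ can be attached. Connect their inputs and outputs by disjoint paths, take the edges corresponding to the arcs of these paths, and take $w^-w^+$ for all nodes off the paths.

Now make two copies of the whole graph, and join the two copies of truck $i$ by an edge of cost $2D(o_i,d_i)$. Using this edge means that $i$ drives alone. Every perfect matching gives a feasible plan in each copy, and its cost is the sum of the two plan costs. Conversely, an optimal plan gives a perfect matching of twice its cost. A minimum-cost perfect matching thus solves the PPRP-TW.

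The graph has size $O(kn^2\log^2k)$ and can be built in that time from $D$. After clearing the denominator of $\rho$, its costs are integers of size $O(nW)$. The matching algorithm gives the stated bound. □

## 6 Limits to further improvement

We now relate the first two terms of Theorem 1 to standard graph problems. Edge weights in these problems are non-negative.

**Theorem 4** *Fix $\rho\in(1/2,1)$.*

*(a) Finding the length of a shortest cycle in a directed graph reduces in linear time to a PPRP-TW instance with two trucks. The numbers of nodes and of nodes plus arcs grow by at most a constant factor.*

*(b) Let $\kappa,g,b$ be positive integers with $\kappa g\le b$. Finding the minimum weight of a 5-clique in a complete five-partite graph with part sizes $\kappa,\kappa,g,b,b$ reduces in $O(b^2)$ time to computing all pair costs in an instance with $k=2\kappa$, $n=\Theta(gb)$ and $m=\Theta(b^2)$. In particular, $k^2n\sqrt m$ is proportional to the number of 5-cliques.*

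*Proof.* Both parts use one construction. Its input is a directed graph $H$ with distances $D_H$, node sets $U_t,U'_t\subseteq V(H)$ for $t=1,\dots,g$, and disjoint sets of trucks $I$ and $J$. Each truck $i\in I\cup J$ has non-negative numbers $\varphi_i(t,x)$ for $x\in U_t$ and $\psi_i(t,y)$ for $y\in U'_t$. For $i\in I$ and $j\in J$, let
$$\Lambda_{ij}=\min_{t,\ x\in U_t,\ y\in U'_t}\big\{\varphi_i(t,x)+\varphi_j(t,x)+D_H(x,y)+\psi_i(t,y)+\psi_j(t,y)\big\},$$
and assume that it is finite. We construct a network in which $L_{ij}-\Lambda_{ij}$ is a known constant.

Choose $M$ such that $M/2$ exceeds the total length of $H$ plus four times the largest of the numbers $\varphi,\psi$. Let $\Gamma=2gM/(1-\rho)$. Divide the lengths in $H$ by $2\rho$. For $x\in U_t$ and $y\in U'_t$, add nodes $u_{t,x}$ and $v_{t,y}$, with arcs $u_{t,x}\to x$ and $y\to v_{t,y}$ of length $\Gamma$. Give every truck its own new origin and destination, with the following data.

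| Truck | Length from origin to $u_{t,x}$ | Length from $v_{t,y}$ to destination | Time window |
|---|---|---|---|
| $i\in I$ | $tM+\varphi_i(t,x)$ | $(g-t)M+\psi_i(t,y)$ | $[0,\ 2\Gamma+gM+M/2]$ |
| $j\in J$ | $2(g-t)M+\varphi_j(t,x)$ | $2tM+\psi_j(t,y)$ | $[-3gM,\ 2\Gamma+4gM]$ |

Consider a platoon of $i\in I$ and $j\in J$ from $u_{t,x}$ to $v_{t',y}$, with $D_H(x,y)<\infty$. Truck $j$ reaches the meeting point first, and it is on time whenever $i$ is. Truck $i$ arrives at time $2\Gamma+(g+t-t')M+\eta$ for some $0\le\eta<M/2$. The platoon is therefore feasible exactly when $t\le t'$. Its cost is
$$4\rho\Gamma+3gM+(t'-t)M+\big[\varphi_i(t,x)+\varphi_j(t,x)+D_H(x,y)+\psi_i(t',y)+\psi_j(t',y)\big].$$
The bracket lies in $[0,M/2)$, so the cheapest feasible choice has $t=t'$. This choice also shows that each truck can meet its deadline alone.

Every route contains two arcs of length $\Gamma$. In any other plan for this pair, including driving separately, both trucks cross their first such arc alone or both cross their second one alone. The cost is then at least $2\Gamma+2\rho\Gamma=4\rho\Gamma+4gM$, which is larger. Hence platooning is optimal for the pair, and
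$$L_{ij}=4\rho\Gamma+3gM+\Lambda_{ij}.$$

For (a), we may assume that the input graph has a cycle, and we number its nodes $1,\dots,g$. Form $H$ by adding, for each node $t$, a copy $\hat t$ with the same outgoing arcs and no incoming arcs. Take $U_t=\{\hat t\}$, $U'_t=\{t\}$, $|I|=|J|=1$ and $\varphi=\psi=0$. Then $\Lambda_{ij}$ is the length of a shortest cycle.

For (b), call the five parts $I$, $J$, $\{1,\dots,g\}$, $U$ and $U'$, and let $w$ denote the edge weights. Let $H$ have an arc of length $w(x,y)$ from each $x\in U$ to each $y\in U'$. Take $U_t=U$ and $U'_t=U'$, and for $i\in I$ and $j\in J$ set
$$\varphi_i(t,x)=w(i,t)+w(i,x)+w(t,x),\qquad\psi_i(t,y)=w(i,y)+w(t,y),$$
$$\varphi_j(t,x)=w(j,t)+w(j,x),\qquad\psi_j(t,y)=w(j,y).$$
Together with $w(x,y)$, these count every clique edge except $ij$ exactly once. The minimum clique weight is thus $\min_{i,j}\{\Lambda_{ij}+w(i,j)\}$. The network has $2b+2gb+4\kappa$ nodes and $b^2+2gb+4\kappa gb$ arcs. □

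To interpret part (b), suppose that all pair costs could be computed in $O(n\mu+k^2nm^{1/2-\varepsilon})$ time for a fixed $0<\varepsilon<1/6$. Take a five-partite graph with $N$ nodes per part, and set $b=N$, $\kappa=\lfloor N^{2/3}\rfloor$ and $g=\lfloor N^{1/3}\rfloor$. Covering the first three parts by groups of sizes $\kappa,\kappa,g$ gives $O(N^{4/3})$ subproblems. Each takes $O(N^{11/3-2\varepsilon})$ time, so minimum-weight 5-clique takes $O(N^{5-2\varepsilon})$.

With weights $0$ and $1$, this includes detecting a 5-clique. Such a speed-up is conjectured to be impossible for combinatorial algorithms, informally those that avoid fast matrix multiplication (see Abboud et al. 2018). Under this conjecture, the exponent $1/2$ in Theorem 1 is optimal for combinatorial algorithms that compute all pair costs on general directed networks. The conclusion does not cover algebraic methods such as Corollary 1, or methods that bypass the pair costs such as Theorem 3.

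## 7 Concluding remarks

Time windows do not force us to enumerate all meeting and split points of a truck pair. Because cost and lateness depend on the shared leg only through its length, the deadlines reduce to a threshold in a sorted order. This gives $O(n\sqrt\mu)$ time per pair on general networks and $O(n\log^3n)$ on undirected planar networks, after preprocessing.

Our bounds are worst-case bounds, and we have not tested the algorithms numerically. It remains open whether near-linear time per pair is possible on directed planar networks, and whether the exponent $3/2$ is needed on general networks with $m=O(n)$.

## A Platooning on planar networks

We prove Proposition 1. Fix a planar drawing of $G-Z$. Since $m=O((h+1)n)$, the table $D$ takes $O(n^2(h+\log n))$ time.

Every connected undirected planar graph with $N$ nodes has at most three shortest paths whose removal leaves components of at most $N/2$ nodes. They can be found in linear time from a shortest path tree (Thorup 2004). Apply this recursively, starting from the components of $G-Z$. We call the resulting connected graphs *pieces*. The pieces at depth $\ell$ are disjoint and have at most $n/2^\ell$ nodes each.

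Let $p=(c_1,\dots,c_r)$ be one of the selected shortest paths of a piece $H$. Delete all edges outside $p$ that have both ends on $p$. To obtain the *left side* of $p$, also delete the edges that meet an interior node of $p$ from the right, and keep the component containing $p$. Define the *right side* symmetrically. Each node belongs to $O(\log n)$ sides in total.

Write $D_\sigma$ for distance within a side $\sigma$, with value $\infty$ for nodes outside it. For $u\in H$ and $c\in p$,
$$D_H(u,c)=\min_{\sigma\text{ a side of }p}D_\sigma(u,c).\tag{4}$$
Indeed, a shortest path from $u$ to $c$ can follow $p$ once it first reaches $p$. It then uses at most one edge outside $p$ that touches $p$, and so it lies in one of the two sides.

For nodes $u,u'$ of a side $\sigma$, let $\Delta(w)=D_\sigma(u,w)-D_\sigma(u',w)$.

**Lemma 1** *For any real $\theta$, there are no four nodes, in order along $p$, at which $\Delta-\theta$ is nonzero and alternates in sign.*

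*Proof.* Suppose that $w_1,\dots,w_4$ are such nodes. By symmetry, let $\Delta<\theta$ at $w_1,w_3$ and $\Delta>\theta$ at $w_2,w_4$. If $w$ lies on a shortest path in $\sigma$ from $u$ to $c$, the triangle inequality gives $\Delta(w)\le\Delta(c)$. If it lies on a shortest path from $u'$ to $c$, then $\Delta(w)\ge\Delta(c)$.

Thus $w_1$ and $w_3$ are connected through nodes with $\Delta<\theta$, and $w_2$ and $w_4$ are connected through nodes with $\Delta>\theta$. This gives two disjoint simple paths. The deleted edges leave an empty strip along $p$. Within this strip, join $w_1$ to $w_3$ and $w_2$ to $w_4$ by curves that cross exactly once. We obtain two simple closed curves with a single common point, at which they cross. This contradicts the Jordan curve theorem. □

**Lemma 2** *Consider a side with $N$ nodes. In $O(N^2\log N)$ time, we can compute all distances $D_\sigma(u,c)$ with $c\in p$ and, for every pair $u,u'$, a division of $p$ into at most four subpaths on which $\Delta$ is monotone.*

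*Proof.* Run Dijkstra's algorithm from each node of $p$ to obtain the distances.

We claim that the nonzero increments of $\Delta$ along $p$ change sign at most twice. Otherwise, after possibly exchanging $u$ and $u'$, there are five values in path order with $y_1<y_2>y_3<y_4>y_5$. Choose $\theta$ slightly below $\min\{y_2,y_4\}$. If $y_2\le y_4$, the first four values contradict Lemma 1. If $y_2>y_4$, the last four do.

Maintain a list of the $N$ nodes. For $s=1,\dots,r-1$, sort the current list by the key $D_\sigma(u,c_{s+1})-D_\sigma(u,c_s)$. Use insertion sort, exchange adjacent nodes only when they are strictly out of order, and record every exchange. The difference between the keys of $u$ and $u'$ is $\Delta(c_{s+1})-\Delta(c_s)$. Hence $\Delta$ is monotone as long as their order in the list stays the same.

Successive exchanges of $u$ and $u'$ occur at nonzero increments of opposite signs. By the claim, each pair is exchanged at most three times, which gives the required division. All the sorting takes $O(rN+N^2)=O(N^2)$ time. □

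Applying Lemma 2 to all sides takes $\sum_\ell O(n\cdot(n/2^\ell)\log n)=O(n^2\log n)$ time. This completes the preprocessing.

**Proof of Proposition 1.** (a) Let $B$ be a block with weights $\alpha$, and let $\sigma$ be a side containing $b_\sigma\ge1$ nodes of $B$. The *winner* at $c\in p$ is the node $u\in B$ that minimizes $\alpha(u)+D_\sigma(u,c)$, with ties broken by a fixed numbering of the nodes.

Two winners $u,u'$ cannot alternate four times along $p$. If $u$ has priority in ties, such an alternation contradicts Lemma 1 for $\theta$ slightly above $\alpha(u')-\alpha(u)$. The successive winners therefore form a Davenport–Schinzel sequence of order two, which has length at most $2b_\sigma-1$ (Sharir and Agarwal 1995). We store the maximal runs with a common winner.

The summary of $B$ consists of these runs for all sides that meet $B$, kept in a fixed order of the paths and their sides. For each $z\in Z$, it also contains a minimizer of $\alpha(u)+D(u,z)$ and a minimizer of $\alpha(u)+D(z,u)$ over $B$.

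We compute a summary from those of the two halves of $B$. On a side $\sigma$, overlaying their runs gives $O(b_\sigma)$ subpaths, each with at most two contenders. By Lemma 2, at most four binary searches determine where each contender wins. We then merge adjacent runs with the same winner. This takes $O(b_\sigma\log n)$ time.

Since $\sum_\sigma b_\sigma=O(|B|\log n)$, the block takes $O(|B|\log^2n+h)$ time, including the entries for $Z$. There are $O(n)$ dyadic blocks, of total size $O(n\log n)$. This gives $O(n\log^3n+hn)$.

(b) We form two kinds of candidates. For each $z\in Z$, take the stored $u\in B$ minimizing $\alpha(u)+D(u,z)$ and the stored $v\in B'$ minimizing $D(z,v)+\beta(v)$. For each path $p$ and each choice of its sides $\sigma,\sigma'$, overlay the runs of $B$ on $\sigma$ with those of $B'$ on $\sigma'$. Take every pair of winners that occurs together at a node of $p$.

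There are $O((|B|+|B'|)\log n+h)$ candidates, and they can be listed in that time by merging the summaries. Evaluate each with the table $D$ and return the best. If there is no candidate, return $\infty$.

For correctness, suppose that the minimum is finite and attained by $(u^*,v^*)$. Let $\pi$ be a shortest path from $u^*$ to $v^*$ in $G$. If $\pi$ contains some $z\in Z$, the triangle inequality shows that the candidate for $z$ is optimal.

Otherwise, let $H$ be the deepest piece that contains $\pi$. Then $\pi$ meets one of the selected paths $p$ of $H$ at a node $c$. Since $H$ is undirected, (4) gives sides $\sigma,\sigma'$ of $p$ with
$$D(u^*,v^*)=D_\sigma(u^*,c)+D_{\sigma'}(v^*,c).$$
The winners $u\in B$ and $v\in B'$ at $c$ on these sides form a candidate, and
$$\alpha(u)+D(u,v)+\beta(v)\le\alpha(u)+D_\sigma(u,c)+D_{\sigma'}(v,c)+\beta(v)\le\alpha(u^*)+D(u^*,v^*)+\beta(v^*).$$
This candidate is therefore optimal. □
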